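# Discarding Incomplete Rounds: Speed versus Constraint Violation in Resource Allocation with Packet Loss

Claude

*Autonomous unpublished manuscript*

**Abstract:** Packet losses make the weighted gradient descent for resource allocation drift from its budget. We study the smallest mean square violation, per unit of initial optimality gap, that is compatible with reaching a fixed accuracy in $T$ rounds. Costs are smooth and $\alpha$-strongly convex, and packets arrive independently with probability $p$. For algorithms that apply antisymmetric edge flows, momentum methods included, this violation is of order $1/(\lambda_2T)$ for large $T$, where $\lambda_2$ is the spectral gap. We then let each agent ignore every round in which one of its packets is missing, and let the step-sizes grow geometrically. For fixed maximum degree $d$, as $\lambda_2\to0$ and $\lambda_2T\to\infty$, the violation drops to at most $(1+o(1))(p^{-d}-1)\ln(1/\lambda_2)/(2\alpha T)$. On explicit $d$-regular graphs this is optimal, constant included, over all step-sizes and all memoryless, differentiable, unbiased loss compensations that preserve equilibria. On paths, the logarithm persists under arbitrary time-varying symmetric edge weights in $[0,1/(3\alpha)]$.

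**Keywords:** Distributed optimization, resource allocation, packet loss, gradient descent, lower bounds.

## 1. INTRODUCTION

Agents that share a fixed amount of a resource can minimize their total cost by trading along the links of a network until their marginal costs agree. The weighted gradient descent of (Xiao and Boyd, 2006) does so with one number per agent, and it can be accelerated by momentum (Ghadimi et al., 2013). It respects the budget because what one endpoint of a link gives, the other takes. A packet lost in only one direction breaks this balance.

The resulting error was studied in (Vizuete et al., 2022). For a small step-size $h$ and delivery probability $p$, their bound on the mean square violation is about $2h(1-p)$ times the initial optimality gap. The violation can thus be made as small as desired by running slowly. To know how far the bound can be improved, one must therefore compare algorithms at equal running time.

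Related questions have been studied for average consensus. Two ways of compensating for missing packets are analyzed in (Fagnani and Zampieri, 2009). Bounds on the deviation from the average are given in (Frasca and Hendrickx, 2013a,b), and the second paper points to the trade-off between speed and accuracy. Trade-offs under additive noise appear in (Kar and Moura, 2009; Mohammadi et al., 2021). The error can be removed altogether if agents keep auxiliary variables for their neighbors (Hadjicostis et al., 2016; Bof et al., 2017), or if both endpoints know which packets were delivered (Doostmohammadian et al., 2022). We ask what can be gained without these resources.

In this paper, we show that on networks of bounded degree the dependence on the spectral gap $\lambda_2$ can be improved exponentially, and we find the limit of this improvement. First, we prove that step-size schedules, momentum and nonlinear edge flows cannot give a violation below order $1/(\lambda_2T)$ in $T$ rounds. Then, we replace $1/\lambda_2$ by $\ln(1/\lambda_2)$ by discarding information: an agent moves only when it hears all its neighbors. Our main lower bound shows that, in the worst case over graphs of a given degree and small gap, no memoryless, differentiable, unbiased compensation that preserves equilibria has a better leading constant. Finally, we show that bounded nonnegative time-varying weights cannot remove the logarithm on a path, and we transfer the bounds to the expected cost.

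## 2. PROBLEM FORMULATION

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector and $\mathbf 1_I$ for the indicator vector of a set $I$.

### 2.1 Resource Allocation Problem

The $n\ge2$ agents are the vertices of a connected undirected graph with degrees $d_i$ and maximum degree $d$. Its Laplacian $L$ has eigenvalues $0<\lambda_2\le\dots\le\lambda_n$ besides $0$. Starting from $x_0$ with $\mathbf 1^\top x_0=b$, the agents solve

$$\min_x f(x)=\sum_{i=1}^n f_i(x_i)\quad\text{subject to}\quad \mathbf 1^\top x=b.\tag{1}$$

**Assumption 1.** Each $f_i:\mathbb R\to\mathbb R$ is $\alpha$-strongly convex and $\beta$-smooth, with $0<\alpha\le\beta$.

In (Vizuete et al., 2022) the costs are also piecewise quadratic, in order to exchange gradient and expectation. That exchange can fail across a breakpoint, and we use it only for quadratic costs.

Let $x^*$ be the solution, $f^*=f(x^*)$, $\nabla f(x^*)=\zeta\mathbf 1$ and $\Delta=f(x_0)-f^*$. The function $F(s)=\min\{f(x):\mathbf 1^\top x=s\}$ is convex. We define

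$$D(x)=f(x)-F(\mathbf 1^\top x),\qquad Q(x)=\nabla f(x)^\top L\nabla f(x).$$

Thus $D(x)\ge0$ is the optimality gap of $x$ for its own total, and $D(x_0)=\Delta$. The following estimates are standard.

**Lemma 1.** For all $x\in\mathbb R^n$ and $H\in\mathbb R$,

$$2\alpha\lambda_2D(x)\le Q(x)\le2\beta\lambda_nD(x),\tag{2}$$

$$\frac{\alpha}{2n}H^2\le F(b+H)-f^*-\zeta H\le\frac{\beta}{2n}H^2.\tag{3}$$

**Proof.** Let $g=\nabla f(x)$ have mean $\bar g$. Let $y$ be the optimal allocation with the same total as $x$, so that $\nabla f(y)=\zeta'\mathbf 1$. Since $y-x\perp\mathbf 1$, strong convexity gives $2\alpha D(x)\le\|g-\bar g\mathbf 1\|^2\le Q(x)/\lambda_2$. The $\beta$-smooth function $f(z)-\zeta'\mathbf 1^\top z$ is minimized at $y$, so $2\beta D(x)\ge\|g-\zeta'\mathbf 1\|^2\ge Q(x)/\lambda_n$.

For (3), note that $f(z)-f^*-\zeta(\mathbf 1^\top z-b)$ lies between $\frac\alpha2\|z-x^*\|^2$ and $\frac\beta2\|z-x^*\|^2$, and minimize over $\mathbf 1^\top z=b+H$. $\square$

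### 2.2 Packet Losses

For neighbors $i\sim j$, let $\gamma_t^{ij}$ indicate that $i$ receives the packet of $j$ in round $t$. These variables are independent across $t$ and ordered pairs, with mean $p\in(0,1)$. We set $q=1-p$ and let $\mathcal F_t$ be generated by the losses before round $t$. We write

$$g_t=\nabla f(x_t),\quad H_t=\mathbf 1^\top x_t-b,\quad D_t=\mathbb E[D(x_t)],\quad Q_t=\mathbb E[Q(x_t)].$$

The algorithm of (Vizuete et al., 2022), with a variable step-size, is

$$x_{t+1}=x_t-h_tL_tg_t,\qquad (L_tg)_i=\sum_{j\sim i}\gamma_t^{ij}(g_i-g_j).\tag{4}$$

We generalize it in two directions.

**Definition 1.** A *flow algorithm* has the form

$$x_{t+1,i}=x_{t,i}-\sum_{j\sim i}\gamma_t^{ij}\phi_t^{ij},\tag{5}$$

where $\phi_t^{ij}=-\phi_t^{ji}$ is any function of the costs, of $x_0$ and of the losses before round $t$.

This covers momentum. If $x_{t+1}=x_t-h_tL_t\nabla f(y_t)+m_t(x_t-x_{t-1})$, with $x_{-1}=x_0$, deterministic $h_t,m_t$ and $\mathcal F_t$-measurable $y_t$, then $x_T=x_0-\sum_{t<T}c_tL_t\nabla f(y_t)$ for deterministic $c_t$. Hence $x_T$ is the output of a flow algorithm.

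A flow algorithm treats each packet regardless of which others arrive in the same round. The second class lets an agent react to the whole set $R=\{j\sim i:\gamma_t^{ij}=1\}$.

**Definition 2.** A *compensation rule* has the form

$$x_{t+1,i}=x_{t,i}-\Phi_{t,i}(g_t),\qquad \Phi_{t,i}(g)=\varphi_{t,i,R}\big(g_i,(g_j)_{j\in R}\big).\tag{6}$$

Each function $\varphi_{t,i,R}$ is differentiable and vanishes when all its arguments are equal, in particular when $R=\emptyset$. Moreover, there are deterministic weights $\omega_t^{ij}=\omega_t^{ji}$ such that

$$\mathbb E[\Phi_{t,i}(g)]=\sum_{j\sim i}\omega_t^{ij}(g_i-g_j)\quad\text{for all }g\in\mathbb R^n.\tag{7}$$

The rule is *unbiased* if $\omega_t^{ij}=h_t$ on every edge, for arbitrary real numbers $h_t$. Its mean update is then the lossless update $-h_tLg_t$.

Algorithm (4) is unbiased, with mean step-size $ph_t$. On a regular graph, so is every rule that rescales (4) by a function of the number of packets received, such as the balanced compensation of (Fagnani and Zampieri, 2009) with uniform weights.

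In both classes $H_t$ is a martingale. By convexity of $F$, the expected decrease of $D$ in a round is therefore at least that of $f$. For a compensation rule, independence across receivers gives

$$\mathbb E[H_T^2]=\sum_{t<T}\sum_i\mathbb E\big[\operatorname{Var}(\Phi_{t,i}(g_t)\mid\mathcal F_t)\big].\tag{8}$$

### 2.3 Performance Metrics

The metrics of (Vizuete et al., 2022) are $J_{\rm constr}=\limsup_t\mathbb E[H_t^2]$ and $J_{\rm funct}=\limsup_t\mathbb E[f(x_t)]-f^*$. When $H_t$ is a martingale, $J_{\rm constr}\ge\mathbb E[H_T^2]$ for every $T$.

To account for speed, fix $\varepsilon\in(0,1)$ and consider the guarantee

$$D_T\le\varepsilon\Delta\quad\text{and}\quad\mathbb E[H_T^2]\le C\Delta,\tag{9}$$

required for all costs satisfying Assumption 1, all budgets and all feasible $x_0$. Let $V_T^{\rm flow}$ and $V_T^{\rm unb}$ be the infima of the constants $C$ achieved by flow algorithms and by unbiased compensation rules, with $\inf\emptyset=\infty$. Algorithms may depend on the graph and on $p,\alpha,\beta,\varepsilon,T$. In asymptotic statements, $p,\alpha,\beta,\varepsilon$ and $d$ are fixed.

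## 3. CONSTRAINT VIOLATION OF FLOW ALGORITHMS

We first determine what can be gained by tuning (4) or by replacing it with another flow algorithm.

**Theorem 1.** Under Assumption 1, on every connected graph,

$$T\,V_T^{\rm flow}\ge\frac{4q(1-\sqrt\varepsilon)^2}{p\alpha\lambda_2}\ \text{ for all }T\ge1,\qquad \limsup_{T\to\infty}T\,V_T^{\rm flow}\le\frac{4q(1-\sqrt\varepsilon)}{p\alpha\lambda_2}.\tag{10}$$

The upper bound is achieved by (4) with increasing step-sizes.

**Proof.** Take $f(x)=\frac\alpha2\|x\|^2$ and $x_0=v$, a unit eigenvector for $\lambda_2$, so that $\Delta=\alpha/2$. Let $S$ be the sum of $\mathbb E[(\phi_t^{ij})^2]$ over $t<T$ and over unordered edges. The increments of $H_t$ are $-\sum_{\{i,j\}}(\gamma_t^{ij}-\gamma_t^{ji})\phi_t^{ij}$, so $\mathbb E[H_T^2]=2pqS$. The first condition in (9) implies $\mathbb E[v^\top x_T]\le\sqrt\varepsilon$. By the Cauchy–Schwarz inequality,

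$$1-\sqrt\varepsilon\le p\sum_{t<T}\sum_{\{i,j\}}(v_i-v_j)\mathbb E[\phi_t^{ij}]\le p\sqrt{T\lambda_2S},$$

which proves the lower bound.

For (4), we use the identities $\mathbb E[L_t^\top L_t]=p^2L^2+2pqL$ and $\mathbb E[L_t^\top\mathbf 1\mathbf 1^\top L_t]=2pqL$ of (Frasca and Hendrickx, 2013a). As in (Vizuete et al., 2022), together with smoothness they give

$$D_t-D_{t+1}\ge ph_t(1-\Lambda h_t)Q_t,\qquad \mathbb E[H_T^2]=2pq\sum_{t<T}h_t^2Q_t,\tag{11}$$

where $\Lambda=\beta(p\lambda_n+2q)/2$.

Fix $\theta\in(0,1)$, and let $U=T/(1-\sqrt\varepsilon)$ and $h_t=1/(\theta p\alpha\lambda_2(U-t))$. For large $T$ we have $1-\Lambda h_t\ge\theta$ for all $t<T$. Then (2) and (11) give $D_{t+1}\le(1-\frac2{U-t})D_t$. Hence $D_t\le(1-t/U)^2\Delta$, and $D_T\le\varepsilon\Delta$. Summing by parts,

$$\mathbb E[H_T^2]\le\frac{2q}\theta\Big(h_0\Delta+\sum_{t=1}^{T-1}(h_t-h_{t-1})D_t\Big)\le\frac{2q\Delta}{\theta^2p\alpha\lambda_2}\Big(\frac1U+\frac T{U^2}\Big)\le\frac{4q\Delta}{\theta^2p\alpha\lambda_2U}.$$

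Letting $\theta\to1$ concludes the proof. $\square$

The two constants in (10) agree as $\varepsilon\to0$. At high accuracy and large $T$, momentum and even global knowledge therefore bring nothing within this class.

## 4. DISCARDING INCOMPLETE ROUNDS

Consider the unbiased compensation rule

$$x_{t+1,i}=x_{t,i}-h_t\,\xi_{t,i}\,(Lg_t)_i,\qquad \xi_{t,i}=p^{-d_i}\prod_{j\sim i}\gamma_t^{ij}.\tag{12}$$

An agent that misses a packet stays where it is. The factor $p^{-d_i}$ is the inverse probability weighting of (Horvitz and Thompson, 1952), applied to a whole neighborhood. The rule needs a common round counter, but no acknowledgements or stored messages. Let $\nu=p^{-d}-1$.

**Theorem 2.** Under Assumption 1, let $\eta\in(0,1)$ and $c>0$, and run (12) with

$$h_t=\frac{\eta}{2\beta\lambda_n}\min\{c(1+c)^t,\ 4p^d\}.\tag{13}$$

Then $D_t\to0$ geometrically, and

$$J_{\rm constr}=\sup_t\mathbb E[H_t^2]\le\frac{\nu c}{2\alpha(1-\eta)^3}\,\Delta.\tag{14}$$

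Moreover, $D_T\le\varepsilon\Delta$ whenever

$$T\ge\Big\lceil\frac{\ln(1+X)}{\ln(1+c)}\Big\rceil+\Big\lceil\frac X{4p^d}\Big\rceil,\qquad X=\frac{\beta\lambda_n\ln(1/\varepsilon)}{\eta(1-\eta)\alpha\lambda_2}.\tag{15}$$

**Proof.** Write $\ell_t=Lg_t$. We have $\mathbb E[\xi_{t,i}]=1$, $\mathbb E[\xi_{t,i}^2]\le p^{-d}$, $\xi_{t,i}\le p^{-d}$ and $\beta\lambda_nh_tp^{-d}\le2\eta$. By (8),

$$\mathbb E[H_T^2]\le\nu\sum_{t<T}h_t^2\,\mathbb E\|\ell_t\|^2.\tag{16}$$

Smoothness and $\|\ell_t\|^2\le\lambda_nQ(x_t)$ give

$$D_{t+1}\le D_t-h_tQ_t+\tfrac\beta2h_t^2p^{-d}\,\mathbb E\|\ell_t\|^2\le D_t-(1-\eta)h_tQ_t.\tag{17}$$

Under (12), $Q$ is a second Lyapunov function. Indeed, the vector $u=g_{t+1}-g_t$ has entries $u_i=-a_ih_t\xi_{t,i}\ell_{t,i}$ for some random $a_i\in[\alpha,\beta]$. For every realization,

$$\begin{aligned}Q(x_{t+1})-Q(x_t)&=2\ell_t^\top u+u^\top Lu\\&\le-\sum_ia_ih_t\xi_{t,i}\ell_{t,i}^2\,(2-\lambda_na_ih_t\xi_{t,i})\\&\le-2(1-\eta)\alpha h_t\sum_i\xi_{t,i}\ell_{t,i}^2.\end{aligned}$$

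Taking expectations,

$$Q_t-Q_{t+1}\ge2(1-\eta)\alpha h_t\,\mathbb E\|\ell_t\|^2.\tag{18}$$

We insert (18) in (16), sum by parts and use $h_t-h_{t-1}\le ch_t$:

$$\mathbb E[H_T^2]\le\frac{\nu}{2\alpha(1-\eta)}\Big(h_0Q_0+c\sum_{t<T}h_tQ_t\Big).$$

By (2), $h_0Q_0\le\eta c\Delta$. By (17), $\sum_th_tQ_t\le\Delta/(1-\eta)$. Since $\eta+(1-\eta)^{-1}\le(1-\eta)^{-2}$, we obtain (14).

Next, (2) and (17) give

$$D_T\le\Delta\exp\Big(-2(1-\eta)\alpha\lambda_2\sum_{t<T}h_t\Big).$$

This tends to zero geometrically, and it is at most $\varepsilon\Delta$ once the step-sizes add up to $\eta X/(2\beta\lambda_n)$. Let $T_1,T_2$ be the two terms in (15). If the cap in (13) is not reached in the first $T_1$ rounds, these rounds provide the required sum. Otherwise the next $T_2$ rounds all use the cap, and they provide it. $\square$

**Corollary 1.** Along any sequence of connected graphs of maximum degree $d$ and horizons $T$ with $\lambda_2\to0$ and $\lambda_2T\to\infty$,

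$$V_T^{\rm unb}\le(1+o(1))\,\frac{(p^{-d}-1)\ln(1/\lambda_2)}{2\alpha T}.\tag{19}$$

**Proof.** Fix $\eta$. Since $d\le\lambda_n\le2d$, the number $X$ is of order $1/\lambda_2$, so $T_2=o(T)$. The choice $c=(1+X)^{1/(T-T_2)}-1\sim\ln(1/\lambda_2)/T$ satisfies (15). Apply (14) and let $\eta\to0$. $\square$

The gain can be read from (11) and (16). The noise of (4) is proportional to $g^\top Lg$, while that of (12) is at most proportional to $\|Lg\|^2$. An agent that merely passes the resource along receives large terms that nearly cancel. Using only some of them destroys the cancellation, while using all or none preserves it.

For example, on a cycle with $n$ agents, achieving (9) with $C=\delta\le1$ takes $\Omega(n^2/\delta)$ rounds for every flow algorithm. With $\eta=1/2$ and $c=\alpha\delta/(4\nu)$, rule (12) takes $O(n^2+\delta^{-1}\ln n)$ rounds.

## 5. OPTIMALITY AMONG UNBIASED RULES

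An agent of degree $d$ running (12) uses only a fraction $p^d$ of the rounds, so one may expect a less wasteful rule to do better. We show that in the worst case none does.

For $d\ge2$ and $N\ge3$, let $G_{d,N}$ have as vertices the points $z\in(\mathbb Z/N\mathbb Z)^d$ whose coordinates add up to $0$ or $1$. Each $z$ of sum $0$ is joined to $z+\mathbf e_1,\dots,z+\mathbf e_d$, where the $\mathbf e_k$ are the standard basis vectors. This graph is connected and $d$-regular. It is a cycle for $d=2$, a periodic honeycomb for $d=3$ and a periodic diamond lattice for $d=4$.

**Theorem 3.** On $G_{d,N}$, as $N\to\infty$ and $T/\ln N\to\infty$,

$$V_T^{\rm unb}\ge(1-o(1))\,\frac{(p^{-d}-1)\ln(1/\lambda_2)}{2\alpha T}.\tag{20}$$

This holds even if (9) is required only for $f(x)=\frac\alpha2\|x\|^2$. If $T/N^2\to\infty$, then (19) and (20) match.

The proof uses three lemmas. The first reduces to linear rules, following the linearization argument of (Olshevsky and Tsitsiklis, 2010). Let $L(\omega)$ be the Laplacian with edge weights $\omega$, and define $Z_0=I$ and $Z_{t+1}=(I-\alpha L(\omega_t))Z_t$.

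**Lemma 2.** Suppose that a compensation rule satisfies (9) for $f(x)=\frac\alpha2\|x\|^2$. Then there is a linear compensation rule $\Phi$ with the same weights such that

$$\|Z_Tx\|^2\le\varepsilon\|x\|^2\ \ (x\perp\mathbf 1),\qquad \sum_{t<T}\sum_i\operatorname{Var}\Phi_{t,i}(\alpha Z_tx)\le\frac{\alpha C}2\|x\|^2\ \ (x\in\mathbb R^n).\tag{21}$$

**Proof.** Replace each $\varphi_{t,i,R}$ by its differential at $0$. The new functions vanish on constant vectors and satisfy (7). For each of the finitely many loss patterns, $0$ is a fixed point of every update. By the chain rule, the original trajectory from $sx$, divided by $s$, converges as $s\to0$ to the linear trajectory from $x$. Since $D$, $H^2$ and $\Delta$ are homogeneous of degree two, the linear rule satisfies (9) for this $f$.

For the linear rule, $\mathbb E[x_t]=Z_tx$. Both $D$ and $g\mapsto\operatorname{Var}\Phi_{t,i}(g)$ are positive semidefinite quadratic forms, and $\Delta\le\frac\alpha2\|x\|^2$. Jensen's inequality in (8) and (9) gives (21). $\square$

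The second lemma shows that incomplete rounds are of almost no use for slow modes of $G_{d,N}$.

**Lemma 3.** Let $\lambda\in(0,d]$ be a Laplacian eigenvalue of $G_{d,N}$. There is a random vector $x$ in its eigenspace, with $\mathbb E\|x\|^2=n$, such that every linear unbiased rule satisfies, for all $t$ and $i$,

$$\mathbb E_x[\operatorname{Var}\Phi_{t,i}(x)]\ge\Big(\frac1{p^d+d\lambda}-1\Big)h_t^2\lambda^2,\tag{22}$$

where the variance is over the losses.

**Proof.** Translations by vectors of sum $0$, permutations of the coordinates and $z\mapsto\mathbf e_1-z$ are automorphisms. Hence the graph is vertex-transitive, and the automorphisms fixing a vertex realize every permutation of its neighbors.

Let $x$ be centered Gaussian, with covariance proportional to the projector on the eigenspace. Its law is invariant under automorphisms, so we can normalize it to $\mathbb E[x_i^2]=1$ for all $i$. Fix $i$, and let $y=(x_i-x_j)_{j\sim i}$ and $Y=\mathbb E[yy^\top]$. The matrix $Y$ is invariant under permutations. Moreover, $\mathbf 1^\top Y\mathbf 1=\mathbb E[(Lx)_i^2]=\lambda^2$ and $\operatorname{tr}Y=\frac2n\mathbb E[x^\top Lx]=2\lambda$. Therefore

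$$Y=\frac{\lambda^2}{d^2}\mathbf 1\mathbf 1^\top+\vartheta\Big(I-\frac1d\mathbf 1\mathbf 1^\top\Big),\qquad \vartheta=\frac{2\lambda-\lambda^2/d}{d-1}\ge\frac\lambda d.$$

A linear unbiased rule has the form $\Phi_{t,i}(x)=w^\top y$, where $w$ depends on $R$, $w_j=0$ for $j\notin R$, and $\mathbb E[w]=h_t\mathbf 1$. With $u=\mathbf 1^\top w/d$,

$$w^\top Yw=\lambda^2u^2+\vartheta\|w-u\mathbf 1\|^2.$$

If a packet is missing, an entry of $w$ is zero and $\|w-u\mathbf 1\|^2\ge u^2$. Thus $w^\top Yw\ge ku^2$, where $k=\lambda^2$ if all packets arrive and $k=\lambda/d$ otherwise. By the Cauchy–Schwarz inequality,

$$h_t^2=(\mathbb E u)^2\le\mathbb E[ku^2]\,\mathbb E[1/k]\le\mathbb E[w^\top Yw]\,\frac{p^d+d\lambda}{\lambda^2}.$$

The left side of (22) equals $\mathbb E[w^\top Yw]-h_t^2\lambda^2$, which proves the claim. $\square$

The third lemma says that the different scales of the spectrum compete for the $T$ rounds. It allows arbitrarily long or negative steps.

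**Lemma 4.** Let $\sigma>0$ and $0<\mu_1<\dots<\mu_M$, with $\mu_{m+1}\ge e^\sigma\mu_m$. For real $a_0,\dots,a_{T-1}$, let $r_t(\mu)=\prod_{s<t}(1-a_s\mu)$. Suppose that $r_T(\mu_1)^2\le\varepsilon$ and that $\sum_{t<T}(r_{t+1}(\mu_m)-r_t(\mu_m))^2\le K$ for every $m$. Then

$$2\sqrt{\frac{(1+\sigma)TK}{\sigma M}}\ge1-2K-\frac{4B}M,\qquad B=\sum_{k\ge0}\varepsilon^{\exp(k\sigma)/2}<\infty.\tag{23}$$

**Proof.** Call $m$ *active* at time $t$ if $1-a_s\mu_m>0$ for all $s<t$. In that case all smaller indices are active, and $\kappa_t=-\ln r_t$ is convex on $[0,\mu_m]$ with $\kappa_t(0)=0$. Hence $\kappa_t(\mu)/\mu$ is nondecreasing there, and

$$\kappa_t(\mu_m)\ge e^{(m-m')\sigma}\kappa_t(\mu_{m'})\quad\text{if }m'\le m\text{ and }\kappa_t(\mu_{m'})>0.\tag{24}$$

Define $\psi(r)=r\ln(1/r)$ on $(0,1)$ and $\psi=0$ elsewhere. For an active $m$, either $\psi(r_t(\mu_m))=0$, or $\kappa_t(\mu_m)>0$ and

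$$\psi(r_t(\mu_m))^2=\chi(\ln\kappa_t(\mu_m)),\qquad \chi(y)=\exp(2y-2e^y).$$

By (24), these arguments of $\chi$ are at least $\sigma$ apart. The function $\chi$ is unimodal, with integral $1/4$ and maximum $e^{-2}<1/4$. Between two consecutive arguments it is at least the smaller of its two endpoint values. The sum of all the terms but the largest is thus at most $1/(4\sigma)$, and

$$\sum_{m\text{ active at }t}\psi(r_t(\mu_m))^2\le\frac{1+\sigma}{4\sigma}.\tag{25}$$

Let $\Psi(r)=\int_0^r\psi$. Then $\Psi(1)=1/4$, $\Psi(r)=0$ for $r\le0$, and $\Psi(r)\le r$ for $r\ge0$. Since $\psi(r)+r$ is nondecreasing,

$$\Psi(r)-\Psi(r')\le\psi(r)\,|r'-r|+\tfrac12(r'-r)^2\quad\text{for all }r,r'.\tag{26}$$

Let $\tau_m$ be the first time at which $m$ is not active, or $T$ if $m$ is active at time $T$. In the first case $r_{\tau_m}(\mu_m)\le0$. In the second, (24) with $m'=1$ gives $r_T(\mu_m)\le\varepsilon^{\exp((m-1)\sigma)/2}$. Hence $\sum_m\Psi(r_{\tau_m}(\mu_m))\le B$.

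We sum (26) along $r_t(\mu_m)$ over $t<\tau_m$ and over $m$. By the Cauchy–Schwarz inequality and (25),

$$\frac M4-B\le\sqrt{\frac{(1+\sigma)T}{4\sigma}}\sqrt{MK}+\frac{MK}2.$$

Multiplying by $4/M$ gives (23). $\square$

**Proof of Theorem 3.** We first locate the spectrum. For $\theta\in(\frac{2\pi}N\mathbb Z)^d$, the restrictions of $z\mapsto e^{\mathrm i\theta\cdot z}$ to the two sides of the graph span a subspace invariant under $L$. On it, $L$ has eigenvalues $d\pm|S_\theta|$, where $S_\theta=\sum_ke^{\mathrm i\theta_k}$. These subspaces span all functions on the graph.

Since $d^2-|S_\theta|^2=\sum_{k,l}(1-\cos(\theta_k-\theta_l))$, every nonzero eigenvalue is at least $(1-\cos(2\pi/N))/d$. The choice $\theta=(s,0,\dots,0)$ with $s=2\pi k/N$ gives the eigenvalues

$$\lambda(s)=d-|d-1+e^{\mathrm is}|\sim\frac{d-1}{2d}s^2\qquad(s\to0).$$

In particular, $\lambda_2$ is of order $N^{-2}$.

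For $\ln N\le k\le N/\ln N$, the numbers $\lambda(2\pi k/N)$ increase with $k$ and tend to zero uniformly. Consecutive ratios tend to $1$ uniformly, and the ratio of the last to the first is $N^{2+o(1)}$. Fix $\sigma>0$. A greedy selection gives eigenvalues $\mu_1<\dots<\mu_M=o(1)$ with $\mu_{m+1}\ge e^\sigma\mu_m$ and

$$\sigma M=(2+o(1))\ln N=(1+o(1))\ln(1/\lambda_2).$$

Consider unbiased rules satisfying (9). It suffices to treat subsequences along which $C=O(\ln N/T)$, since (20) holds otherwise. Then $C\to0$. Pass to the linear rule of Lemma 2 and put $a_t=\alpha h_t$, so that $Z_t$ acts on the eigenspace of $\mu_m$ as $r_t(\mu_m)$. The first part of (21) gives $r_T(\mu_1)^2\le\varepsilon$. Averaging the second part over the vector of Lemma 3 gives, for large $N$ and every $m$,

$$\sum_{t<T}\big(r_{t+1}(\mu_m)-r_t(\mu_m)\big)^2\le K:=\frac{\alpha C}{2\nu_N},\qquad \nu_N=\frac1{p^d+d\mu_M}-1\to\nu.$$

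Since $K\to0$, $M\to\infty$ and $B$ is fixed, Lemma 4 yields

$$TK\ge(1-o(1))\frac{\ln(1/\lambda_2)}{4(1+\sigma)}.$$

Letting $\sigma\to0$ proves (20). If $T/N^2\to\infty$, then $\lambda_2T\to\infty$ and Corollary 1 applies. $\square$

## 6. TIME-VARYING WEIGHTS

Theorem 3 concerns rules whose mean update is proportional to $Lg$. Changing the weights can reduce the factor $p^{-d}$, for instance by running (12) on a connected spanning subgraph of smaller degree. One may hope to remove the logarithm too, by treating different scales simultaneously in different parts of the network. On a path this is impossible for bounded nonnegative weights.

The mean updates no longer commute, so eigenvectors are unavailable. We use instead the total positivity of nearest-neighbor dynamics, a property that goes back to (Karlin and McGregor, 1959).

**Theorem 4.** Consider the path with $n\ge80$ agents. Let $\varepsilon\le1/16$, $m=\lfloor\log_{20}(n/4)\rfloor$ and $T\ge m$. If a compensation rule with weights $\omega_t^{ij}\in[0,1/(3\alpha)]$ satisfies (9), then

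$$C\ge\frac{q^2m}{16\,\alpha T}.\tag{27}$$

**Proof.** Pass to the linear rule of Lemma 2. Each agent hears nothing with probability at least $q^2$, so $\operatorname{Var}\Phi_{t,i}(g)\ge q^2(\mathbb E[\Phi_{t,i}(g)])^2$. With $K=\alpha C/(2q^2)$, (21) gives

$$\sum_{t<T}\|(Z_{t+1}-Z_t)x\|^2\le K\|x\|^2\quad\text{for all }x.$$

For sets of agents write $Z_t(A,A')=\mathbf 1_A^\top Z_t\mathbf 1_{A'}$, and for an interval $I$ let $\rho_t(I)=Z_t(I,I)/|I|$. By the Cauchy–Schwarz inequality,

$$|\rho_t(I)-\rho_s(I)|\le\sqrt{K|t-s|}.\tag{28}$$

Each factor of $Z_t$ is tridiagonal and doubly stochastic, with diagonal entries at least $1/3$ and other entries at most $1/3$. In a $2\times2$ minor of a tridiagonal matrix, the subtracted product vanishes unless the minor is principal with consecutive indices. All $2\times2$ minors of the factors are therefore nonnegative. By the Cauchy–Binet formula, so are those of $Z_t$. Summing minors, if $A$ lies to the left of $B$ and $A'$ to the left of $B'$, then

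$$Z_t(A,B')\,Z_t(B,A')\le Z_t(A,A')\,Z_t(B,B').\tag{29}$$

*Claim.* If $|I|=20k$ with $k$ a positive integer and $\rho_t(I)\le1/2$, then some interval $J$ with $|J|=k$ has $\rho_t(J)\le1/4$.

The columns of $Z_t$ add up to $1$, so $Z_t(I^c,I)\ge10k$. By symmetry, assume that at least $5k$ of this sum comes from rows to the right of $I$. The rows add up to $1$, so there are at least $5k$ such rows. Let $J$ consist of the first $k$ of them and $B$ of the others. Then $Z_t(B,I)\ge4k$, and (29) gives

$$4k\,Z_t(J,J)\le Z_t(J,I)\,Z_t(B,J)\le k^2.$$

This proves the claim.

Let $I_0$ be an interval of $20^m\le n/4$ agents. Splitting $\mathbf 1_{I_0}$ into a constant vector and a vector orthogonal to $\mathbf 1$, we get from (21) that $\rho_T(I_0)\le1/4+\sqrt\varepsilon\le1/2$.

Let $\tau=\lceil T/m\rceil$ and suppose that $K\tau\le1/16$. Applying the claim and (28) in turn, we find intervals $I_1,\dots,I_m$ with $|I_j|=20^{m-j}$ and $\rho_{\max\{T-j\tau,0\}}(I_j)\le1/2$. For $j=m$ this contradicts $\rho_0(I_m)=1$. Hence $K>1/(16\tau)\ge m/(32T)$, which gives (27). $\square$

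On this path $\lambda_n\ge3$, so the step-sizes (13) with $\eta=1/2$ are admissible weights. When $T$ exceeds a large enough multiple of $n^2$, Theorems 2 and 4 thus show that the optimal violation in this class is of order $\ln n/T$.

## 7. ERROR ON THE EXPECTED COST

An elementary observation transfers bounds on the violation to the cost metric.

**Proposition 1.** Under Assumption 1, if $\mathbb E[H_t]=0$ for all $t$ and $D_t\to0$, then

$$\frac\alpha{2n}J_{\rm constr}\le J_{\rm funct}\le\frac\beta{2n}J_{\rm constr}.\tag{30}$$

**Proof.** We have $\mathbb E[f(x_t)]-f^*=D_t+\mathbb E[F(b+H_t)-f^*-\zeta H_t]$. Apply (3) and let $t\to\infty$. $\square$

For (12) with the step-sizes (13), this gives $J_{\rm funct}\le\beta\nu c\Delta/(4\alpha n(1-\eta)^3)$. For (4) with a constant step-size $0<h<1/\Lambda$, (2) and (11) give $D_t\to0$ and $J_{\rm constr}\le2qh\Delta/(1-\Lambda h)$, which is the violation bound of (Vizuete et al., 2022). Hence

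$$J_{\rm funct}\le\frac{\beta qh}{n(1-\Lambda h)}\,\Delta.$$

Unlike the cost bound of that paper, this one vanishes as $p\to1$ for every graph and condition number.

## 8. CONCLUSION

At a given running time, the violation of the weighted gradient descent is governed by $1/\lambda_2$, and no flow algorithm avoids this factor. Discarding incomplete rounds replaces it by $\ln(1/\lambda_2)$ on graphs of bounded degree. For each degree, the resulting leading constant is the best possible in the worst case among unbiased compensation rules.

Three questions remain. The factor $p^{-d}$ makes (12) unattractive at high degree, and we do not know how far reweighting can reduce it on graphs with no connected spanning subgraph of small degree. Theorem 4 does not give the sharp dependence on $p$, and it does not cover large or negative weights. Finally, the schedule (13) starts from a known initial time, so our results do not extend directly to open systems in which agents are replaced.
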